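\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Price of Dropping Identification and Closedness:\\
Sharp $L_2$ Rates for Instrumental Variable Regression\\ at a Fixed Distribution}
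\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the least norm solution of an instrumental variable (IV)
equation can be estimated when the data distribution stays fixed as the sample
grows. \citet{bennett2023minimax} obtained the $L_2$ rate $n^{-1/4}$ assuming
only that this solution and one Lagrange multiplier lie in given classes. They
thereby removed identification and closedness at no apparent cost. We show that
there is a cost, and we determine it. We construct two one-parameter classes of
pseudo-dimension one, the first a continuously differentiable curve, for which
\emph{either} identification \emph{or} closedness gives the rate $n^{-1/2}$.
With neither assumption, no estimator attains any prescribed rate
$o(n^{-1/4})$. The bound is tight, since an error of $o_P(n^{-1/4})$ is always
possible. We also locate the transition. If the derivative in the parameter has
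modulus of continuity $\log^{-\alpha}(1/t)$, the best exponent is the median of
$1/4$, $\alpha$ and $1/2$. Finally, the class of multipliers can be discarded
when the derivative is Lipschitz. Under every weaker modulus, discarding it can
make convergence arbitrarily slow, even if the source condition holds.
\end{abstract}

\section{Introduction}

Instrumental variables are a basic tool for dealing with unobserved
confounding in economics, causal inference and reinforcement learning. Given
i.i.d.\ copies of $(X,Y,Z)$, the task is to solve
\[
\EE[Y-h(X)\mid Z]=0 .
\]
We write this as $\Tcal h=r_0$, where $\Tcal h=\EE[h(X)\mid Z]$ and
$r_0=\EE[Y\mid Z]$. There may be many solutions, and a standard target is the
one of least norm, $h_0$.

Most $L_2$ guarantees for general function classes use \emph{identification},
meaning that $\Tcal$ is injective, or \emph{closedness}, meaning that a
conditional expectation maps one working class into the other.
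\citet{bennett2023minimax} showed that both can be avoided. Suppose $h_0$ lies
in a class $\Hcal$ and $h_0=\Tcal^*g_0$ for some $g_0$ in a class $\Gcal$. If
the classes have small entropy, their penalized minimax estimator has $L_2$
error $O_P(n^{-1/4})$. This equals the rate previously obtained with closedness
\citep{bennett2022inference}. They left the optimality of their rates open.

A worst case taken separately for each $n$ does not reveal what the two
assumptions are worth. Let $X,Z$ be random signs with correlation $\epsilon$,
and let $\Hcal,\Gcal$ be the linear functions with slope in $[-1,1]$. Then
identification and closedness both hold. The solutions
$\pm\epsilon x=\Tcal^*(\pm z)$ give $r_0=\pm\epsilon^2z$, and these cannot be
told apart when $\epsilon\ll n^{-1/4}$. But this familiar weak instrument
argument changes the distribution with $n$. At each fixed distribution, the
same model is estimable at the rate $n^{-1/2}$. It is therefore natural to
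suspect that, for parametric classes, $n^{-1/4}$ is only an effect of drifting
distributions.

In this paper, we show that this suspicion is correct under identification,
correct under closedness, and false when both are dropped. Our main example is
a continuously differentiable curve $\Hcal=\{f_\theta\}$ together with a
threshold class $\Gcal=\{g_\theta\}$. The whole saddle point $(h_0,g_0)$ is a
known function of one real number. Nevertheless, for every estimator and every
$\rho_n=o(n^{-1/4})$, a single distribution keeps the error above $\rho_n$,
with probability about one half, at infinitely many sample sizes. A second
example shows that without the class $\Gcal$ there is no rate at all. We then
give estimators that match both examples. Table~\ref{tab:summary} collects the
results.

\begin{table}[t]
\centering
\caption{Best $L_2$ rates at a fixed distribution for regular parametric
classes $\Hcal$, by modulus of continuity of the derivative in the parameter.
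Here $\omega_\alpha(t)=\log^{-\alpha}(1/t)$, and $\Gcal$ has entropy exponent
below $2$. Each rate is attainable for all classes of the given type. Each entry
other than the parametric rate is shown to be unimprovable for a one-parameter
class. ``None'' means that no rate is attainable. In the second row, the
guarantee of \citet{bennett2023minimax} is $n^{-1/4}$ in every column.}
\label{tab:summary}
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
 & continuous, or & $\omega_\alpha$ with & H\"older of order $<1$, or & \\
Assumptions & $\omega_\alpha$ with $\alpha\le\frac14$ & $\frac14<\alpha<\frac12$
 & $\omega_\alpha$ with $\alpha>\frac12$ & Lipschitz\\
\midrule
$h_0\in\Hcal$, with or without the source condition & none & none & none & $n^{-1/2}$\\
$h_0\in\Hcal$, $h_0\in\Tcal^*\Gcal$ & $n^{-1/4}$ & $n^{-\alpha}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$h_0\in\Hcal$, $h_0\in\Tcal^*\Gcal$, closedness $\Tcal^*\Gcal\subset\Hcal$
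 & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$h_0\in\Hcal$, identification & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}}
\end{table}

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:lower} states
the lower bounds, and Section~\ref{sec:upper} gives the matching estimators.
Section~\ref{sec:discussion} compares the results with the closest work, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\subsection{Related Works}

Minimax IV estimators with general function classes were analyzed by
\citet{dikkala2020minimax} and \citet{bennett2022inference,bennett2023minimax}.
Later work obtains faster $L_2$ rates from stronger source conditions, combined
with closedness or with a model for the law of $X$ given $Z$
\citep{bennett2023source,li2024regularized,tan2026adaptive,shen2026np}. The
lower bounds of \citet{chen2011rate} and \citet{meunier2024np} concern
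infinite-dimensional classes and let the hard distribution depend on $n$. We
know of no earlier lower bound at a fixed distribution for the model of
\citet{bennett2023minimax}.

In the GMM literature, a singular Jacobian is known to slow the usual estimator
to $n^{-1/4}$ \citep{sargan1983,dovonon2013}. That is a property of the
estimator: \citet{lee2018} restore the rate $n^{-1/2}$ by using a rank
deficiency of known form as an extra moment condition. We borrow this idea in
Section~\ref{sec:smooth}, where the deficiency is unknown and the parameter need
not be identified at any order. Theorem~\ref{thm:main} shows that in general no
such repair exists.

Lower bounds at a fixed distribution have a long history
\citep{devroye1982,ritov1990,antos1998}. We take from it the plan of placing
one hard problem at each of infinitely many sample sizes, organized in a tree
as in \citet{bousquet2021}. We also use the standard second moment method for
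mixtures \citep{ingster2003}, and we interpolate values and derivatives in the
manner of \citet{whitney1934}. The new ingredient is a way to reuse essentially
one direction of a differentiable curve at all of these sample sizes.

\section{Problem Setup}\label{sec:setup}

The variables $X,Y,Z$ have law $P$ and take values in compact Euclidean sets
$D_X,D_Y,D_Z$, where $D_X$ is the support of $X$. The adjoint of $\Tcal$ is
$\Tcal^*g=\EE[g(Z)\mid X]$. We write $\Rcal$ and $\Ncal$ for range and null
space, and $\EE_n$ for the sample mean. If $\Tcal h=r_0$ is solvable, $h_0$ is
its unique solution in $\overline{\Rcal(\Tcal^*)}=\Ncal(\Tcal)^\perp$. The
assumptions of \citet{bennett2023minimax} are the following.

\begin{assum}[Realizable solution]\label{as:h}
We have $r_0\in\Rcal(\Tcal)$ and $h_0\in\Hcal$.
\end{assum}
\begin{assum}[Source condition]\label{as:source}
We have $h_0=\Tcal^*g_0$ for some multiplier $g_0\in L_2(Z)$.
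\end{assum}
\begin{assum}[Realizable multiplier]\label{as:g}
Some such $g_0$ belongs to $\Gcal$.
\end{assum}

Let $\Pcal(\Hcal)$ be the set of laws satisfying Assumption~\ref{as:h}, and
$\Pcal(\Hcal,\Gcal)$ the set satisfying all three. Unless stated otherwise,
closedness means $\Tcal^*\Gcal\subset\Hcal$, as in \citet{bennett2022inference}.

\begin{definition}
A rate $\rho_n>0$ is \emph{attainable} on a set of laws if one sequence of
estimators satisfies $\|\hat h_n-h_0\|_2=O_P(\rho_n)$ for every $P$ in the set.
The implied constants may depend on $P$.
\end{definition}

A class has \emph{entropy exponent} $\beta>0$ if it is uniformly bounded and
the logarithm of its $\epsilon$-covering number in the supremum norm is
$O(\epsilon^{-\beta})$. We call it \emph{small} if this holds for some
$\beta<2$. \citet{bennett2023minimax} prove that $n^{-1/4}$ is attainable on
$\Pcal(\Hcal,\Gcal)$ whenever both classes are small.

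A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ that vanishes exactly at $0$. For $\alpha>0$, let
$\omega_\alpha(t)=\log^{-\alpha}(1/t)$ for $t\le e^{-\alpha-1}$, extended as a
constant. This is a modulus, and every H\"older modulus is $O(\omega_\alpha)$
near zero.

\begin{definition}
A class $\Hcal=\{f_\theta:\theta\in\Theta\}\subset C(D_X)$ is \emph{regular} if
$\Theta\subset\RR^d$ is a compact convex body, $\theta\mapsto f_\theta$ is
injective and continuously differentiable in the supremum norm, and each
derivative $\dot f_\theta:\RR^d\to C(D_X)$ is injective. It \emph{has modulus
$\omega$} if, for some $L$ and all $\theta,\theta',b$,
\[
\|(\dot f_\theta-\dot f_{\theta'})b\|_\infty\le L\,\omega(|\theta-\theta'|)\,|b| .
\]
\end{definition}

A regular class has covering numbers $O(\epsilon^{-d})$, so it is small.
Regularity places no restriction on $\Tcal$.

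\section{Lower Bounds}\label{sec:lower}

In both examples, $D_X=D_Z$ is the Cantor set and $Y$ is binary. The hard laws
have uniform marginals and a continuous joint density with values in
$[0.6,1.4]$ relative to the uniform measure.

\subsection{Without Identification or Closedness}

\begin{theorem}[Main lower bound]\label{thm:main}
Let $\alpha\ge1/4$. There are a regular class
$\Hcal=\{f_\theta:|\theta|\le1\}$ with modulus $\omega_\alpha$ and a class
$\Gcal=\{g_\theta:|\theta|\le1\}$ with the following properties. Both classes
are uniformly bounded, have pseudo-dimension one, and have covering numbers
$O(1/\epsilon)$. For every sequence of estimators $\hat h_n$ and every
$\rho_n=o(n^{-\alpha})$, there is $P\in\Pcal(\Hcal,\Gcal)$ such that
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}P\big(\|\hat h_n-h_0\|_2\ge\rho_n\big)\ge\tfrac12 .
\end{equation}
Moreover, $h_0=f_\theta=\Tcal^*g_\theta$ for a common value of $\theta$.
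\end{theorem}

Applying \eqref{eq:lower} to $(\rho_nn^{-\alpha})^{1/2}$ shows that no rate
$\rho_n=o(n^{-\alpha})$ is attainable. The classes depend on neither the
estimator nor $\rho_n$. The case $\alpha=1/4$ meets the upper bound of
\citet{bennett2023minimax}.

Here is the idea. Suppose the tangent $v$ of the curve is orthogonal to every
first stage introduced so far. Add an instrument with first stage $\epsilon v$,
and move the solution by $\pm\epsilon v$. As in the introduction, the sign is
invisible when $n\epsilon^4$ is small. However, this step cannot be repeated.
The new instrument is correlated with the tangent, so it yields a root-$n$
estimator at larger sample sizes.

We therefore give the instrument the first stage $\epsilon v+\tau w$, where
$\tau\gg\epsilon$ and $w$ is one of $4^n$ orthogonal functions. With $n$
observations, the larger component cannot be detected. A turn of order
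$\epsilon/\tau$ now makes the tangent orthogonal to the new first stage, and
the step can be repeated. The curve must contain all $4^n$ possible turns. Thus
its derivative moves by about $n^{-1/4}$ over parameter distances exponentially
small in $n$, which is the modulus $\omega_{1/4}$. Identification forbids the
orthogonal tangent, and closedness forbids the hidden component.

\subsection{Without a Realizable Multiplier}

Since $\Hcal$ has only one parameter, one might expect the source condition to
suffice without a class $\Gcal$. It does not.

\begin{theorem}[No rate from the source condition]\label{thm:norate}
Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is a
one-parameter regular class $\Hcal$ with modulus $\omega$ and the following
property. For every sequence of estimators and every $\rho_n\to0$, some
$P\in\Pcal(\Hcal)$ satisfies \eqref{eq:lower} and has a continuous multiplier
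with $\|g_0\|_\infty\le100$.
\end{theorem}

By concavity, the only moduli left out are those with $\omega(t)=O(t)$. For
them, Theorem~\ref{thm:smooth} gives the rate $n^{-1/2}$.

\section{Matching Convergence Guarantees}\label{sec:upper}

Fix a dense sequence $(q_j)$ in the unit ball of $C(D_Z)$. Let
$\Qcal=\Gcal\cup\{2^{-j}q_j:j\ge1\}$, omitting $\Gcal$ if none is given. For a
function $W$ of an observation, put
\[
|W|_\Qcal=\sup_{q\in\Qcal}|\EE[Wq(Z)]|,\qquad
|W|_n=\sup_{q\in\Qcal}|\EE_n[Wq(Z)]| .
\]
Throughout this section, a minimizer means a measurable choice within $1/n$ of
the infimum.

\subsection{Either Assumption Restores the Parametric Rate}

\begin{theorem}\label{thm:either}
Let $\Hcal$ be regular and $\Gcal$ small. The rate $n^{-1/2}$ is attainable
\begin{enumerate}
\item[(i)] on the laws in $\Pcal(\Hcal)$ for which $\Tcal$ is injective;
\item[(ii)] on the laws in $\Pcal(\Hcal,\Gcal)$ for which $\Tcal^*\Gcal\subset\Hcal$.
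\end{enumerate}
\end{theorem}

Part (i) is the classical minimum distance argument, applied to $|Y-h|_n$. For
part (ii), we minimize over $\Hcal\times\Gcal$ the criterion
\begin{equation}\label{eq:closedest}
|Y-h|_n^2+D_n(h,g),\qquad
D_n(h,g)=\EE_n[(g-h)^2]-\inf_{h'\in\Hcal}\EE_n[(g-h')^2].
\end{equation}
The first term controls the error that the instruments see. Under closedness,
the second controls the error in $\Ncal(\Tcal)$.

\subsection{The Improvement That Is Always Available}

\begin{theorem}\label{thm:littleo}
For any small classes $\Hcal,\Gcal$, there is an estimator with
$\|\hat h_n-h_0\|_2=o_P(n^{-1/4})$ for every $P\in\Pcal(\Hcal,\Gcal)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:littleo} say exactly how far the guarantee
of \citet{bennett2023minimax} for small classes can be improved at a fixed
distribution. One may replace $O_P$ by $o_P$. One may not gain any specified
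factor, however slowly it diverges. Similar little-$o$ improvements are
familiar in regularization with a known operator \citep{engl1996}.

\subsection{Smoothness in the Parameter}\label{sec:smooth}

Now let $\Hcal$ be regular with modulus $\omega_\alpha$. Let $\delta_n$ equal
$n^{-\alpha}$, $n^{-1/2}\log n$ or $n^{-1/2}$ according as $\alpha<1/2$,
$\alpha=1/2$ or $\alpha>1/2$. For a Lipschitz modulus, take $\alpha=1$. We start
from the penalized minimax estimator with discriminators $\pm(\log n)\Qcal$:
\begin{equation}\label{eq:pilot}
\tilde\theta\in\argmin_{\theta\in\Theta}\ \tfrac12\EE_n[f_\theta^2]+(\log n)\,|Y-f_\theta|_n .
\end{equation}
For each $m\in\{0,\dots,d\}$, we then minimize
\begin{equation}\label{eq:refine}
\Psi_n(\theta,b)=|Y-f_\theta|_n+\sum_{j=1}^m
\Big\{|\dot f_\theta b_j|_n+\big|\EE_n[f_\theta\,\dot f_\theta b_j]\big|\Big\}
\end{equation}
over $\theta\in\Theta$ with $|\theta-\tilde\theta|\le n^{-1/5}$ and orthonormal
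$b_1,\dots,b_m\in\RR^d$. The new terms say that $m$ tangent directions lie in
$\Ncal(\Tcal)$, and that the least norm solution is orthogonal to them. Let
$\hat m$ be the largest $m$ whose minimum is at most $\delta_n^{1/2}$, or zero
if there is none. We output $\hat h_n=f_{\hat\theta}$, where $\hat\theta$ is
the minimizer for $\hat m$.

\begin{theorem}\label{thm:smooth}
Let $\Hcal$ be regular.
\begin{enumerate}
\item[(i)] If $\Hcal$ has modulus $\omega_\alpha$ and $\Gcal$ is small, then
$\|\hat h_n-h_0\|_2=O_P(\delta_n)$ for every $P\in\Pcal(\Hcal,\Gcal)$.
\item[(ii)] If $\Hcal$ has modulus $\omega(t)=t$, then
$\|\hat h_n-h_0\|_2=O_P(n^{-1/2})$ for every $P\in\Pcal(\Hcal)$.
\end{enumerate}
\end{theorem}

Neither part uses identification, closedness or a rank condition on
$\Tcal\dot f_\theta$. Part (ii) does not use the source condition either.
Together with Theorems~\ref{thm:main} and~\ref{thm:littleo}, part (i) shows
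that the best exponent valid for all classes with modulus $\omega_\alpha$ is
\[
\operatorname{median}\{1/4,\ \alpha,\ 1/2\}.
\]
For $\alpha<1/4$, the lower bound follows because a class with modulus
$\omega_{1/4}$ also has modulus $\omega_\alpha$. The cap at $1/2$ is the usual
parametric limit, already present in linear regression.

\section{Discussions}\label{sec:discussion}

\subsection{Comparison to \citet{bennett2023minimax}}

Their estimator is
\[
\hat h_{\mathrm{mn}}\in\argmin_{h\in\Hcal}\max_{g\in\Gcal}\
\tfrac12\EE_n[h^2]+\EE_n[(Y-h)g].
\]
By Theorem~\ref{thm:main}, no estimator has a better general rate. However, the
improvements in Section~\ref{sec:upper} do require a change of estimator.

\begin{proposition}\label{prop:stuck}
There are a regular class $\Hcal$ with Lipschitz modulus, a small class
$\Gcal$, and $P\in\Pcal(\Hcal,\Gcal)$ with $X=Z$, such that
$\liminf_nP(\|\hat h_{\mathrm{mn}}-h_0\|_2\ge n^{-1/4}/2)>0$.
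\end{proposition}

\subsection{Comparison to \citet{bennett2022inference} and \citet{dikkala2020minimax}}

Two conditions go by the name of closedness. \citet{bennett2022inference} use
$\Tcal^*\Gcal\subset\Hcal$, while \citet{dikkala2020minimax} use
$\Tcal(\Hcal-h_0)\subset\Gcal$. For $L_2$ estimation they are not
interchangeable. The first doubles the exponent in our example, and the second
leaves it unchanged.

\begin{proposition}\label{prop:closed}
Let $\Hcal,\Gcal$ be the classes constructed for Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Every element of $\Hcal$ is the least norm solution for a law in
$\Pcal(\Hcal,\Gcal)$ with $\Tcal^*\Gcal\subset\Hcal$, and also for one with
$\Tcal$ injective.
\item[(ii)] There is a small, convex, symmetric class $\Gcal^+\supset\Gcal$
such that all the hard laws in Theorem~\ref{thm:main} satisfy
$\Tcal(\Hcal-h_0)\subset\Gcal^+$.
\end{enumerate}
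\end{proposition}

Part (i) confirms that the faster rates of Theorem~\ref{thm:either} do not come
from excluding possible values of $h_0$.

\section{Conclusion}\label{sec:conclusion}

For regular parametric classes at a fixed distribution, either identification
or closedness gives the rate $n^{-1/2}$, and dropping both can halve the
exponent. The loss is governed by the continuity of the derivative in the
parameter. Our hard classes are built for the purpose, and
Theorem~\ref{thm:smooth} shows that their roughness is necessary. Our upper
bounds are not uniform in $P$, as weak instruments make unavoidable, and we have
not addressed computation. It remains open to characterize the best attainable
rate for each individual pair $(\Hcal,\Gcal)$, including pairs that are not
small.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

We identify the Cantor set with $\Omega=\{-1,1\}^{\mathbb N}$ and take
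$D_Y=\{-1,1\}$. Integrals, densities and inner products refer to the uniform
measures. The coordinates $x_1,x_2,\dots$ are continuous, orthonormal and of
mean zero.

\subsection{Four Tools}

\begin{lemma}[Laws with prescribed first stages]\label{lem:law}
Let $h$, $a_k$ and $u_k$ be continuous mean-zero functions on $\Omega$, with
$\|h\|_\infty\le3$, $\|u_k\|_\infty\le1$ and $\sum_k\|a_k\|_\infty\le1/10$.
Then
\begin{equation}\label{eq:density}
p(x,y,z)=1+\sum_ku_k(z)\big\{a_k(x)+y\ip{h}{a_k}\big\}
\end{equation}
is a density with values in $[0.6,1.4]$ and uniform marginals. Under this law,
\[
\Tcal f=\EE f+\sum_k\ip{f}{a_k}u_k,\qquad
\Tcal^*g=\EE g+\sum_k\ip{g}{u_k}a_k,\qquad r_0=\Tcal h .
\]
In particular, if $h=\Tcal^*g$ for some $g$, then $h_0=h$.
\end{lemma}
\begin{proof}
The $k$th summand is bounded by $4\|a_k\|_\infty$. The density of $(X,Z)$ is
$1+\sum_ku_ka_k$, and that of $(Y,Z)$ is $1+y\sum_k\ip{h}{a_k}u_k$. The formulas
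follow. A solution in $\Rcal(\Tcal^*)$ is the least norm solution.
\end{proof}

We say that \eqref{eq:density} is built from $h$ and the pairs $(u_k,a_k)$.

Both curves come from a countable rooted tree. A node $s$ of depth $|s|=k$ has
ancestors $s_0=\varnothing,s_1,\dots,s_k=s$. It carries an interval
$I_s=[\theta_s-\ell_s,\theta_s+\ell_s]$ with $\ell_s>0$, and two finite linear
combinations $h_s,v_s$ of coordinates. The root has $I_\varnothing=[-1,1]$,
$h_\varnothing=x_1$ and $v_\varnothing=x_2$. For the children $s'$ of each node
$s$, we require:
\begin{enumerate}
\item[(T1)] The doubled intervals
$[\theta_{s'}-2\ell_{s'},\theta_{s'}+2\ell_{s'}]$ are disjoint subsets of
$I_s\setminus\{\theta_s\}$.
\item[(T2)] $h_{s'}=h_s+(\theta_{s'}-\theta_s)v_s$.
\item[(T3)] $\|v_{s'}-v_s\|_\infty\le2^{-|s|-3}\min\{1,\omega(\ell_{s'})\}$.
\end{enumerate}
Condition (T3) implies $\|v_s\|_\infty\le5/4$ at every node.

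\begin{lemma}[A curve through the tree]\label{lem:curve}
Under (T1)--(T3), there is a regular class $\{f_\theta:|\theta|\le1\}$ of
mean-zero functions, with modulus $\omega$, such that $f_{\theta_s}=h_s$ for
all $s$ and $\|\dot f_\theta-x_2\|_\infty\le1/2$. Consequently
$\theta\mapsto f_\theta(x)$ is monotone for each $x$, and
\begin{equation}\label{eq:bilip}
\|f_\theta\|_\infty\le5/2,\qquad\|f_\theta-f_{\theta'}\|_2\ge|\theta-\theta'|/2 .
\end{equation}
\end{lemma}
\begin{proof}
Take a smooth $\phi$ with $\phi(t)=t$ on $[-1,1]$, $\phi=0$ outside $(-2,2)$,
and $|\phi'|\le2$. Define
\[
f_\theta=x_1+\theta x_2+\sum_{k\ge0}B_k(\theta),\qquad
B_k(\theta)=\sum_{|s|=k}\ \sum_{s'\text{ child of }s}
\ell_{s'}\,\phi\Big(\frac{\theta-\theta_{s'}}{\ell_{s'}}\Big)(v_{s'}-v_s).
\]
The summands of $B_k$ have disjoint supports. The derivative of a summand of
width $\ell$ has norm at most $2^{-k-2}\min\{1,\omega(\ell)\}$. Only finitely
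many widths exceed any positive number, so the series for $B_k$ converges in
$C^1$, and $\|\dot B_k\|_\infty\le2^{-k-2}$.

Over a parameter distance $t$, the derivative of a summand changes by at most
$C2^{-k}\omega(\ell)\min\{1,t/\ell\}$. This is at most $C2^{-k}\omega(t)$,
because $\omega$ is concave and nondecreasing. At most two summands of $B_k$
are active at two given points. Summing over $k$ gives the modulus $\omega$
and the bound $\|\dot f_\theta-x_2\|_\infty\le1/2$.

By induction and (T2), $x_1+\theta x_2+\sum_{k<|s|}B_k(\theta)$ equals
$h_s+(\theta-\theta_s)v_s$ on $I_s$. By (T1), the remaining terms vanish at
$\theta_s$. Hence $f_{\theta_s}=h_s$. Finally,
$x_2\dot f_\theta(x)\in[1/2,3/2]$ for all $x$ and $\theta$. This gives
regularity, monotonicity and \eqref{eq:bilip}.
\end{proof}

Along an infinite branch $\bs=(s_0,s_1,\dots)$, the intervals shrink to a point
$\theta_\bs$, and $h_{s_k}\to h_\bs:=f_{\theta_\bs}$ uniformly.

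Each node $s\neq\varnothing$ will also carry a first stage $a_s$ and its own
coordinate $w_s\in\{x_3,x_4,\dots\}$. At a node of depth $k$, we maintain the
following invariant, which holds at the root.
\begin{enumerate}
\item[(O)] The functions $h_s,a_{s_1},\dots,a_{s_k}$ are linearly independent
and orthogonal to $v_s$. They and $v_s$ lie in
$\spn\{x_1,x_2,w_{s_1},\dots,w_{s_k}\}$.
\end{enumerate}

\begin{lemma}[Turning the tangent]\label{lem:turn}
Let $s$ satisfy (O), and let $w$ be a coordinate not listed there. Let
$a(t)=\bar a+\lambda w+\lambda'tv_s$, where
$\bar a\in\spn\{h_s,a_{s_1},\dots,a_{s_k}\}$ and $\lambda\ne0$. Let $v(t)$ be
the projection of $v_s$ onto the orthogonal complement of
\[
h_s+tv_s,\ a_{s_1},\dots,a_{s_k},\ a(t).
\]
There is $C>0$, not depending on the choice of $w$, such that for $|t|\le1/C$
these functions are linearly independent and $\|v(t)-v_s\|_\infty\le C|t|$.
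Thus a child with $(w_{s'},h_{s'},a_{s'},v_{s'})=(w,h_s+tv_s,a(t),v(t))$
satisfies (O).
\end{lemma}
\begin{proof}
Work in the orthonormal basis $x_1,x_2,w_{s_1},\dots,w_{s_k},w$. In this basis
nothing depends on the choice of $w$. At $t=0$, the displayed functions are
linearly independent and orthogonal to $v_s$. Their Gram matrix is therefore
invertible near $0$, so $v(t)$ is smooth there and $v(0)=v_s$. The supremum norm
is the $\ell_1$ norm of the coefficients.
\end{proof}

\begin{lemma}[Testing mixtures]\label{lem:test}
Let $\bar p$ be a positive density, and let $\pi_+,\pi_-$ be priors on
densities. Suppose that for each sign $\sigma$, independent draws
$p,p'\sim\pi_\sigma$ satisfy $\EE(\int pp'/\bar p)^n\le1+\gamma$. Let
$\mathbb M_\sigma$ be the mixture law of $n$ observations. If
$A_+,A_-\subset L_2(\Omega)$ are at distance at least $2\epsilon/3$, then every
estimator satisfies
\[
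\tfrac12\sum_{\sigma=\pm}\mathbb M_\sigma\big(\dist(\hat h_n,A_\sigma)\ge\epsilon/3\big)
\ge\tfrac12(1-\sqrt\gamma).
\]
\end{lemma}
\begin{proof}
By Fubini's theorem, $\chi^2(\mathbb M_\sigma\|\bar p^{\otimes n})\le\gamma$.
So each mixture is within $\sqrt\gamma/2$ of $\bar p^{\otimes n}$ in total
variation. The two events $\{\dist(\hat h_n,A_\sigma)<\epsilon/3\}$ are
disjoint, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{First step: the tree.}
A label is a triple $(n,\sigma,i)$ with $n\ge1$, $\sigma=\pm1$ and
$1\le i\le4^n$. Nodes will be finite sequences of labels. There are countably
many such sequences. We assign to them in advance distinct integers
$j(s)\ge2$ and, for $s\ne\varnothing$, distinct coordinates $w_s$. Let $n_s$ be
the first entry of the last label of $s$, with $n_\varnothing=1$. Put
\[
c_s=4^{-j(s)},\qquad\tau_s=\frac{2^{-|s|}c_s}{100\,n_s}.
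\]
Suppose a node $s$ of depth $k$ satisfies (O). Let $C_s$ be a constant from
Lemma~\ref{lem:turn} that is valid for both choices
$a(t)=\tau_sw\pm tv_s/c_s$. Set
\[
\kappa_s=\min\Big\{\frac{c_s\tau_s}{3},\ \frac{\ell_s}{2},\
\frac{2^{-k-4}4^{-\alpha}}{C_s}\Big\},\qquad
\epsilon_{s,n}=\kappa_sn^{-\alpha}.
\]
Call $n$ \emph{admissible} at $s$ if it is a power of two,
$n>\max\{n_s,\alpha+1\}$, and $2^{-n}\le\epsilon_{s,n}^2$. All large powers of
two are admissible. For each label $(n,\sigma,i)$ with $n$ admissible, append
the label to $s$ to create a child $s'$, and set
\begin{gather*}
t=\sigma\epsilon_{s,n}+i8^{-n},\qquad\theta_{s'}=\theta_s+t,\qquad\ell_{s'}=8^{-n}/5,\\
h_{s'}=h_s+tv_s,\qquad a_{s'}=\tau_sw_{s'}+\sigma tv_s/c_s .
\end{gather*}
Let $v_{s'}$ be given by Lemma~\ref{lem:turn}.

We check the requirements. Since $i8^{-n}\le2^{-n}\le\epsilon_{s,n}/100$, the
doubled interval of $s'$ lies in $\theta_s+\sigma\epsilon_{s,n}[0.98,1.02]$. In
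particular $\sigma t=|t|$. These enclosing intervals lie in
$I_s\setminus\{\theta_s\}$. They are disjoint for different $(n,\sigma)$,
because $2^{-\alpha}<0.85$. For fixed $(n,\sigma)$, the centers are
$5\ell_{s'}$ apart. This proves (T1), and (T2) holds by definition. Next,
\[
C_s|t|\le2C_s\epsilon_{s,n}\le2^{-k-3}(4n)^{-\alpha}
\le2^{-k-3}\min\{1,\omega_\alpha(\ell_{s'})\}.
\]
So Lemma~\ref{lem:turn} applies and gives (O) and (T3). We also record that
\begin{equation}\label{eq:small}
\max\{|t|,\epsilon_{s,n}\}\,\|v_s\|_\infty/c_s\le\tau_s,\qquad
\|a_{s'}\|_\infty\le2\tau_s .
\end{equation}

\paragraph{Second step: the classes.}
Let $\Hcal$ be the curve from Lemma~\ref{lem:curve}. For $j\ge1$, define
\[
\psi_j(z)=z_{j+1}\mathbf 1\{z_1=\dots=z_{j-1}=1,\ z_j=-1\}.
\]
These functions have mean zero and disjoint supports, and
$\|\psi_j\|_2^2=2^{-j}$. Write $u_s=\psi_{j(s)}$ and, summing over the nodes of
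the tree, let
\[
g_\theta=64\psi_1+\sum_s2^{-j(s)}\sign(\theta-\theta_s)\,u_s .
\]
Then $\ip{g_\theta}{\psi_1}=32$ and
$\ip{g_\theta}{u_s}=c_s\sign(\theta-\theta_s)$. The signs with $j(s)\le m$ take
at most $2m+1$ patterns, and they determine $g_\theta$ to within $2^{-m}$. So
$\Gcal$ has covering numbers $O(\log(1/\epsilon))$.

In each class, the value at any point is monotone in $\theta$. Two thresholded
values therefore take at most three of the four possible patterns. Hence both
classes have pseudo-dimension one.

\paragraph{Third step: the laws.}
Let $s$ have depth $k$, and let $\sigma_1,\dots,\sigma_k$ be the signs in its
labels. Define
\[
a^*_s=\frac1{32}\Big(h_s-\sum_{m=1}^k\sigma_mc_{s_{m-1}}a_{s_m}\Big).
\]
Then $a^*_\varnothing=x_1/32$, and a child with sign $\sigma$ has
\begin{equation}\label{eq:anchor}
a^*_{s'}=a^*_s-\sigma c_s\tau_sw_{s'}/32 .
\end{equation}
Let $p_s$ be built from $h_s$ and the pairs $(\psi_1,a^*_s)$ and
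$(u_{s_{m-1}},a_{s_m})$, $1\le m\le k$. For an infinite branch $\bs$, define
$a^*_\bs$ and $p_\bs$ in the same way, using $h_\bs$ and all $m\ge1$. By
\eqref{eq:small} and \eqref{eq:anchor}, the supremum norms of the first stages
sum to at most $1/32+3\sum_m\tau_{s_m}<1/10$. So Lemma~\ref{lem:law} applies,
and $p_{s_k}\to p_\bs$ uniformly.

Since $\sign(\theta_\bs-\theta_{s_{m-1}})=\sigma_m$, under $p_\bs$ we have
\[
\Tcal^*g_{\theta_\bs}=32a^*_\bs+\sum_{m\ge1}\sigma_mc_{s_{m-1}}a_{s_m}=h_\bs .
\]
Hence $p_\bs$ belongs to $\Pcal(\Hcal,\Gcal)$, with
$h_0=f_{\theta_\bs}=\Tcal^*g_{\theta_\bs}$.

Now compare a child with its parent. By (O), $v_s$ is orthogonal to $h_s$, to
each $a_{s_m}$, and hence to $a^*_s$. Also $w_{s'}$ is orthogonal to $h_{s'}$.
Therefore
\[
\ip{h_{s'}}{a_{s_m}}=\ip{h_s}{a_{s_m}},\qquad
\ip{h_{s'}}{a^*_{s'}}=\ip{h_s}{a^*_s},\qquad
\ip{h_{s'}}{a_{s'}}=\sigma t^2\|v_s\|_2^2/c_s .
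\]
This yields the key identity
\begin{equation}\label{eq:key}
p_{s'}=p_s+\frac{|t|}{c_s}u_sv_s
+\tau_sw_{s'}\Big(u_s-\frac{\sigma c_s}{32}\psi_1\Big)
+\frac{\sigma t^2\|v_s\|_2^2}{c_s}\,y\,u_s .
\end{equation}
By \eqref{eq:small}, $\|p_{s'}-p_s\|_\infty\le4\tau_s$. The numbers $n_s$
increase along a branch, so
\begin{equation}\label{eq:tail}
\|p_\bs-p_{s_k}\|_\infty\le2^{-k}/n_{s_k}.
\end{equation}

\paragraph{Fourth step: one sample size.}
Fix $s$ of depth $k$ and an admissible $n$, and write
$\epsilon=\epsilon_{s,n}$. Let $\pi_\sigma$ be uniform on the densities of the
$4^n$ children labeled $(n,\sigma,\cdot)$. The function
$\bar p=p_s+\epsilon u_sv_s/c_s$ is a density, and $\bar p\ge1/2$ by
\eqref{eq:small}. By \eqref{eq:key},
\[
p_{s'}-\bar p=w_{s'}\,\xi_\sigma(z)+e_{s'},\qquad
\|e_{s'}\|_\infty\le2(2^{-n}+\epsilon^2)/c_s\le4\epsilon^2/c_s ,
\]
where $\xi_\sigma=\tau_s(u_s-\sigma c_s\psi_1/32)$. None of $\bar p$,
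$\xi_\sigma$, $e_{s'}$ depends on the coordinate of any child of $s$. For
distinct children $s',s''$ labeled $(n,\sigma,\cdot)$, integrating out
$w_{s'}$ and $w_{s''}$ gives
\[
\int\frac{p_{s'}p_{s''}}{\bar p}=1+\int\frac{e_{s'}e_{s''}}{\bar p}
\le1+\frac{32\epsilon^4}{c_s^2}.
\]
For $s'=s''$, which has probability $4^{-n}$, the left side is at most $3$.
Since $\alpha\ge1/4$, we have
$32n\epsilon^4/c_s^2\le32\kappa_s^4/c_s^2\le4^{-k}$. Since also $n\ge k$, the
moment condition of Lemma~\ref{lem:test} holds with
\[
\gamma_k=(3/4)^k+\exp(4^{-k})-1\longrightarrow0 .
\]
Let $A_\sigma=\{f_\theta:\theta\in\theta_s+\sigma\epsilon[0.98,1.02]\}$. By
\eqref{eq:bilip}, these two sets are at distance at least $0.98\epsilon$. By
Lemma~\ref{lem:test} and averaging, some child $s'$ with a label
$(n,\sigma,i)$ satisfies
\begin{equation}\label{eq:child}
P_{s'}\big(\dist(\hat h_n,A_\sigma)\ge\epsilon/3\big)\ge\tfrac12(1-\sqrt{\gamma_k}),
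\end{equation}
where $P_{s'}$ denotes sampling from $p_{s'}$.

\paragraph{Fifth step: one distribution.}
Start at the root. Given $s_k$, choose an admissible $n$ with
$\rho_n\le\epsilon_{s_k,n}/3$. This is possible because
$\rho_n=o(n^{-\alpha})$. Let $s_{k+1}$ be a child satisfying \eqref{eq:child}.
Let $P$ have density $p_\bs$ for the resulting branch.

At each step, $h_0=f_{\theta_\bs}$ belongs to the set $A_\sigma$ in
\eqref{eq:child}. For $n=n_{s_{k+1}}$, the laws of $n$ observations under $P$
and $P_{s_{k+1}}$ are within $2^{-k}$ in total variation, by \eqref{eq:tail}.
Thus, along these sample sizes,
\[
P\big(\|\hat h_n-h_0\|_2\ge\rho_n\big)\ge\tfrac12(1-\sqrt{\gamma_k})-2^{-k}
\longrightarrow\tfrac12 .
\]
This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:norate}}

\paragraph{First step: the curve.}
Use the binary tree. Put $w_\varnothing=x_1$ and $c_m=100\cdot2^{-m}$. A node
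$s$ of depth $k$ has two children, given by $t=\pm\epsilon_k$ and
\[
\theta_{s'}=\theta_s+t,\quad\ell_{s'}=\frac{\epsilon_k}{10},\quad
h_{s'}=h_s+tv_s,\quad
a_{s'}=\frac{tv_s+4^{-k}w_s-4^{-k-1}w_{s'}}{c_{k+1}} .
\]
By induction,
\begin{equation}\label{eq:telescope}
h_s=\sum_{m=1}^kc_ma_{s_m}+4^{-k}w_s .
\end{equation}
So $w_s\in\spn\{h_s,a_{s_1},\dots,a_{s_k}\}$, and Lemma~\ref{lem:turn} defines
$v_{s'}$ with $\|v_{s'}-v_s\|_\infty\le C_s\epsilon_k$ for small $\epsilon_k$.
There are finitely many nodes of depth $k$, and $\omega(t)/t\to\infty$. We can
therefore choose $\epsilon_k\le4^{-k}$ so small that (O) and (T1)--(T3) hold
for all their children. Then $\|a_{s'}\|_\infty\le2^{-k}/20$. Let $\Hcal$ be
the curve from Lemma~\ref{lem:curve}.

\paragraph{Second step: the laws.}
Given $\rho_n\to0$, choose $n_0<n_1<\cdots$ with $\rho_{n_k}\le\epsilon_k/3$.
Choose disjoint sets $J_1,J_2,\ldots\subset\mathbb N$ with
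$|J_{k+1}|=4^{n_k}$. Draw a branch $\bs$ by fair coin flips, and independently
draw each $j_m$ uniformly from $J_m$. Let $p$ be built from $h_\bs$ and the
pairs $(z_{j_m},a_{s_m})$, $m\ge1$. By \eqref{eq:telescope},
\[
h_\bs=\sum_mc_ma_{s_m}=\Tcal^*g_0,\qquad g_0=\sum_mc_mz_{j_m}.
\]
So $h_0=h_\bs$, and $g_0$ is continuous with $\|g_0\|_\infty\le100$.

\paragraph{Third step: testing.}
By (O), all increments of $h$ after depth $m$ are orthogonal to $a_{s_m}$.
Hence $\ip{h_\bs}{a_{s_m}}=\ip{h_{s_m}}{a_{s_m}}$. Let $\bar p$ be the density
obtained by keeping the terms $m\le k$ of $p$. It depends only on $s_k$ and
$j_1,\dots,j_k$. Condition on these, and let $\pi_\sigma$ be the law of $p$
given also that the next sign is $\sigma$.

Draw $p,p'$ independently from $\pi_\sigma$. If $j_m\ne j'_m$ for all $m>k$,
then integrating out the coordinates $z_{j_m}$ gives $\int pp'/\bar p=1$.
Otherwise the integral is at most $3$. The latter event has probability at
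most $\sum_{m\ge k}4^{-n_m}\le2\cdot4^{-n_k}$. So Lemma~\ref{lem:test} applies
with $n=n_k$ and $\gamma=2(3/4)^{n_k}$. Take $A_\pm$ to be the parts of the
curve over the intervals of the two children. By \eqref{eq:bilip}, they are at
distance at least $0.9\epsilon_k$.

It follows that the prior mean of $P(\|\hat h_{n_k}-h_0\|_2\ge\rho_{n_k})$ is
at least $1/2-o(1)$. By the reverse Fatou lemma, the limit superior of these
probabilities has prior mean at least $1/2$. Hence some $P$ satisfies
\eqref{eq:lower}.\hfill$\square$

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Preliminaries}

We use a standard consequence of symmetrization and Dudley's entropy integral
\citep[Chapters 4 and 5]{wainwright2019}. If a class $\mathcal A$ has entropy
exponent $\beta$, then for $n\ge2$,
\begin{equation}\label{eq:dudley}
\EE\sup_{a\in\mathcal A}|(\EE_n-\EE)a|\le C\cdot
\begin{cases}n^{-1/2},&\beta<2,\\ n^{-1/2}\log n,&\beta=2,\\ n^{-1/\beta},&\beta>2.\end{cases}
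\end{equation}
Here $C$ depends only on $\beta$, the uniform bound and the entropy constant.
Finite unions, sums and products of classes with exponent $\beta$ again have
exponent $\beta$. In particular, $\Qcal$ is small.

The span of $\Qcal$ is dense in $L_2(Z)$. So $|\cdot|_\Qcal$ is a continuous
seminorm on $L_2(X)$ that vanishes exactly on $\Ncal(\Tcal)$. Moreover
$|Y-h|_\Qcal=|h-h_0|_\Qcal$, and \eqref{eq:dudley} gives
\begin{equation}\label{eq:unif}
\sup_{h\in\Hcal}\big|\,|Y-h|_n-|h-h_0|_\Qcal\big|=O_P(n^{-1/2}).
\end{equation}
When $\Hcal$ is regular, write $h_0=f_{\theta_0}$. Constants below may depend
on $P$.

\begin{lemma}\label{lem:norm}
Let $\Hcal$ be regular and let $N$ be a continuous norm on $L_2(X)$. Then
$N(f_\theta-h_0)$, $\|f_\theta-h_0\|_2$ and $|\theta-\theta_0|$ are comparable
up to constant factors on $\Theta$.
\end{lemma}
\begin{proof}
The map $\theta\mapsto f_\theta$ is Lipschitz, so
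$N(f_\theta-h_0)\le C|\theta-\theta_0|$. Since $X$ has full support,
$b\mapsto N(\dot f_{\theta_0}b)$ is a norm on $\RR^d$. Differentiability then
gives the reverse bound near $\theta_0$. Away from $\theta_0$, it follows from
injectivity and compactness. The same argument applies to $\|\cdot\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:either}}

(i) By \eqref{eq:unif}, a minimizer of $|Y-h|_n$ satisfies
$|\hat h-h_0|_\Qcal=O_P(n^{-1/2})$. If $\Tcal$ is injective, $|\cdot|_\Qcal$ is
a norm, and Lemma~\ref{lem:norm} applies.

(ii) Put $m_{g,h}=(g-h)^2-(g-h_0)^2=(h-h_0)(h+h_0-2g)$. We first show, by the
peeling argument of \citet{kim1990}, that for every fixed $\eta>0$,
\begin{equation}\label{eq:peel}
\sup_{g\in\Gcal,\,h\in\Hcal}\big\{|(\EE_n-\EE)m_{g,h}|-\eta\|h-h_0\|_2^2\big\}=O_P(1/n).
\end{equation}
Let $S(R)$ be the supremum of $|(\EE_n-\EE)m_{g,h}|$ over $g\in\Gcal$ and
$\|h-h_0\|_2\le R$. By Lemma~\ref{lem:norm}, these $h$ have
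$|\theta-\theta_0|\le CR$. So the functions $m_{g,h}/R$ form a small class with
constants independent of $R$, and $\EE S(R)\le CRn^{-1/2}$. Let
$R_j=2^jMn^{-1/2}$. By Markov's inequality, $S(R_{j+1})\le\eta R_j^2$ for all
$j\ge0$, except with probability at most $4C/(\eta M)$. On that event, the left
side of \eqref{eq:peel} is at most $S(R_0)$, which is $O_P(1/n)$ for fixed $M$.
As $M$ is arbitrary, \eqref{eq:peel} follows.

Since $\EE m_{g_0,h}=\|h-h_0\|_2^2$, \eqref{eq:peel} with $\eta=1$ gives
$D_n(h_0,g_0)=O_P(1/n)$. Both terms of \eqref{eq:closedest} are nonnegative, so
both are $O_P(1/n)$ at the minimizer $(\hat h,\hat g)$. With
$\Delta=\hat h-h_0$, \eqref{eq:unif} gives $|\Delta|_\Qcal=O_P(n^{-1/2})$.

By closedness, $\tilde h=\Tcal^*\hat g$ lies in $\Hcal$. The population mean of
$m_{\hat g,\hat h}-m_{\hat g,\tilde h}$ is $\|\hat h-\tilde h\|_2^2$, and its
sample mean is at most $D_n(\hat h,\hat g)$. Hence
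\[
\|\hat h-\tilde h\|_2^2\le\eta\|\Delta\|_2^2+\eta\|\tilde h-h_0\|_2^2+O_P(1/n).
\]
For $\eta\le1/4$, the triangle inequality turns this into
$\|\hat h-\tilde h\|_2^2\le6\eta\|\Delta\|_2^2+O_P(1/n)$.

Let $\Pi$ be the projection onto $\Ncal(\Tcal)$. Then
$\Pi\Delta=\Pi(\hat h-\tilde h)$, and $|\cdot|_\Qcal+\|\Pi\cdot\|_2$ is a
continuous norm. By Lemma~\ref{lem:norm},
$\|\Delta\|_2\le C\sqrt{6\eta}\,\|\Delta\|_2+O_P(n^{-1/2})$, with $C$
independent of $\eta$. Choose $\eta$ so that
$C\sqrt{6\eta}\le1/2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:littleo}}

Replace the classes by their closures in the supremum norm, which are compact.
Let $\beta<2$ be a common entropy exponent, and fix $0<\nu<1-\beta/2$. Define
$F(u)=u/\|u\|_\infty^\nu$ and $F(0)=0$. Then
\[
\|F(u)-F(u')\|_\infty\le4\|u-u'\|_\infty^{1-\nu}.
\]
To see this, let $\delta=\|u-u'\|_\infty$. If both norms are at most $2\delta$,
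use the triangle inequality. Otherwise both are at least $\delta$, and the mean
value theorem for $t^{-\nu}$ gives the bound $2\delta^{1-\nu}$.

Thus $F(\Gcal-\Gcal)$ and $F(\Hcal-\Hcal)$ have entropy exponent
$\beta/(1-\nu)<2$. Let $\mathcal F=F(\Hcal-\Hcal)\cup\{2^{-j}\varphi_j\}$,
where $(\varphi_j)$ is dense in the unit ball of $C(D_X)$. Define
\[
\Lambda(h,g)=\sup_{q\in F(\Gcal-\Gcal)}|\EE[(Y-h)q]|
+\sup_{\varphi\in\mathcal F}|\EE[(g-h)\varphi]| ,
\]
and let $(\hat h,\hat g)$ minimize its sample version. Let $\mathcal Z$ be the
nonempty set of pairs $(h',g')\in\Hcal\times\Gcal$ with $h'=\Tcal^*g'=h_0$
almost surely. Since $\Lambda=0$ on $\mathcal Z$, \eqref{eq:dudley} gives
$\Lambda(\hat h,\hat g)=O_P(n^{-1/2})$. For every $(h',g')\in\mathcal Z$,
\begin{align}
\|h-h_0\|_2^2&=\EE[(h-g)(h-h')]-\EE[(Y-h)(g-g')]\notag\\
&\le\Lambda(h,g)\big(\|h-h'\|_\infty^\nu+\|g-g'\|_\infty^\nu\big).\label{eq:littleo}
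\end{align}
If $\Lambda(h,g)=0$, then $h=h_0$ by \eqref{eq:littleo}, and $h=\Tcal^*g$
because $\mathcal F$ has dense span. So the continuous function $\Lambda$
vanishes exactly on $\mathcal Z$. By compactness, the supremum distance from
$(\hat h,\hat g)$ to $\mathcal Z$ is $o_P(1)$. Taking the infimum over
$\mathcal Z$ in \eqref{eq:littleo} gives
$\|\hat h-h_0\|_2^2=o_P(n^{-1/2})$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:smooth}}

\paragraph{First step: an approximate multiplier.}
We claim that, in both cases, for every $\eta>0$ there is $K<\infty$ such that
for all $\theta$ and $b$,
\begin{align}
|\ip{h_0}{\dot f_\theta b}|&\le K|\dot f_\theta b|_\Qcal+\eta|\theta-\theta_0|\,|b|,\label{eq:mult1}\\
|\ip{h_0}{f_\theta-h_0}|&\le K|f_\theta-h_0|_\Qcal+\eta|\theta-\theta_0|^2 .\label{eq:mult2}
\end{align}
It suffices to find $q\in\spn\Qcal$ such that $e=h_0-\Tcal^*q$ satisfies
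$|\ip{e}{\dot f_\theta b}|\le\eta|\theta-\theta_0||b|$. Indeed,
$|\ip{\Tcal^*q}{\cdot}|\le K|\cdot|_\Qcal$ then gives \eqref{eq:mult1}.
Integrating the bound on $e$ along the segment from $\theta_0$ to $\theta$
gives \eqref{eq:mult2}.

In case (i), take $q=g_0$, so that $e=0$. In case (ii), let
$W=\Tcal^*\spn\Qcal$. Its closure contains $h_0$. Let $\Pi_V$ be the projection
onto $V=\dot f_{\theta_0}\RR^d$. The space $\Pi_VW$ is finite-dimensional, so it
is closed and contains $\Pi_Vh_0$. Fix a linear right inverse
$J:\Pi_VW\to W$ of $\Pi_V$. If $w_k\in W$ tends to $h_0$, then so does
$w_k+J\Pi_V(h_0-w_k)\in W$, and this element has the same projection as $h_0$.
We can therefore arrange $e\perp V$ and $\|e\|_2\le\eta/L$. Then
\[
|\ip{e}{\dot f_\theta b}|=|\ip{e}{(\dot f_\theta-\dot f_{\theta_0})b}|
\le\eta|\theta-\theta_0||b| .
\]

\paragraph{Second step: the initial estimate.}
Let $\Delta=f_{\tilde\theta}-h_0$. Comparing $\tilde\theta$ with $\theta_0$ in
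\eqref{eq:pilot}, and using \eqref{eq:dudley} and \eqref{eq:unif}, we obtain
\[
\tfrac12\|\Delta\|_2^2+\ip{h_0}{\Delta}+(\log n)|\Delta|_\Qcal\le O_P(n^{-1/2}\log n).
\]
Apply Lemma~\ref{lem:norm} and \eqref{eq:mult2} with a small fixed $\eta$.
Eventually $\log n\ge K$, so
$|\tilde\theta-\theta_0|^2=O_P(n^{-1/2}\log n)$. With probability tending to
one, the search region in \eqref{eq:refine} therefore contains $\theta_0$ and
lies within $2n^{-1/5}$ of it.

\paragraph{Third step: the rank deficiency.}
Let $\Psi$ be the population version of $\Psi_n$. A grid in $\theta$ of mesh
$\exp(-C\epsilon^{-1/\alpha})$ shows that $\{\dot f_\theta b:|b|\le1\}$ has
entropy exponent $1/\alpha$. By \eqref{eq:dudley},
$\sup|\Psi_n-\Psi|=O_P(\delta_n)$.

Let $A=\{b\in\RR^d:\Tcal\dot f_{\theta_0}b=0\}$ and $m_0=\dim A$. Since
$h_0\perp\Ncal(\Tcal)$, we have $\Psi(\theta_0,b)=0$ for every orthonormal basis
$b$ of $A$. For $m>m_0$, $\Psi(\theta_0,\cdot)$ is positive on the compact set
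of orthonormal $m$-frames. By continuity, $\Psi$ is then bounded away from zero
for $\theta$ near $\theta_0$. Consequently $\hat m=m_0$ with probability tending
to one, $\hat\theta\to\theta_0$ in probability, and
$\Psi(\hat\theta,\hat b)=O_P(\delta_n)$.

\paragraph{Fourth step: a local error bound.}
It remains to show that $|\theta-\theta_0|\le C\Psi(\theta,b)$ for all $\theta$
near $\theta_0$ and all orthonormal $m_0$-frames $b$. Suppose not. Then there
are $\theta_k\to\theta_0$ and frames $b^k$ with
$t_k=|\theta_k-\theta_0|>0$ and $\Psi(\theta_k,b^k)=o(t_k)$. Along a
subsequence, $(\theta_k-\theta_0)/t_k$ tends to a unit vector $u$, and $b^k$
tends to a frame $b$.

The first term of $\Psi$, divided by $t_k$, tends to
$|\dot f_{\theta_0}u|_\Qcal$. Hence $u\in A$. The terms
$|\dot f_{\theta_k}b_j^k|_\Qcal$ tend to zero, so $b$ is a basis of $A$. By
\eqref{eq:mult1}, for every $\eta>0$,
\[
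|\ip{f_{\theta_k}-h_0}{\dot f_{\theta_k}b_j^k}|\le(1+K)\Psi(\theta_k,b^k)+\eta t_k .
\]
Divide by $t_k$, let $k\to\infty$, and then let $\eta\to0$. We get
$\ip{\dot f_{\theta_0}u}{\dot f_{\theta_0}b_j}=0$ for every $j$. Since $u$ is
in the span of the $b_j$, this forces $\dot f_{\theta_0}u=0$, contradicting
regularity.\hfill$\square$

\section{Proofs for Section~\ref{sec:discussion}}

\subsection{Proof of Proposition~\ref{prop:stuck}}

Let $X=Z$ be uniform on $\{-1,1\}^2$, and let $Y=X_1+U$ for an independent
random sign $U$. Take $f_\theta=x_1\cos\theta+x_2\sin\theta$ for
$|\theta|\le1$, and $\Gcal=\{cz_1:0\le c\le2\}$. Then $h_0=x_1$ and
$g_0=z_1$. With $R_n=\EE_n[X_1X_2]$ and $S_n=\EE_n[UX_1]$, the objective
maximized over $\Gcal$ equals
\[
\tfrac12+\tfrac12R_n\sin2\theta+2\,(1-\cos\theta+S_n-R_n\sin\theta)_+ .
\]
By the central limit theorem, the event
$\{S_n\le-n^{-1/2},\ 0<|R_n|\le n^{-1/3}\}$ has a positive limiting
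probability. On this event, for large $n$, the last term vanishes whenever
$|\theta|<n^{-1/4}$. The objective is strictly monotone on that open interval,
so no minimizer lies in it. Finally,
$\|f_\theta-h_0\|_2=2|\sin(\theta/2)|\ge|\theta|/2$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:closed}}

(i) Build a law from $f_\theta$ and the single pair $(\psi_1,f_\theta/32)$.
Then $\Tcal^*g=f_\theta$ for every $g\in\Gcal$, so $h_0=f_\theta$ and closedness
holds.

For identification, let $\chi_2,\chi_3,\dots$ enumerate the nonempty finite
products of distinct coordinates. Together with $1$, they form an orthonormal
basis. Use the pairs $(\psi_j,a_j)$ with
\[
a_j=\frac{4^{-j}}{10}\chi_j\quad(j\ge2),\qquad
a_1=\frac1{32}\Big(f_\theta-\sum_{j\ge2}\ip{g_\theta}{\psi_j}a_j\Big).
\]
Lemma~\ref{lem:law} applies and gives $\Tcal^*g_\theta=f_\theta$. If
$\Tcal f=0$, then $f$ is orthogonal to $1$ and to every $\chi_j$, so $f=0$.

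(ii) Let $\Gcal^+=\{\sum_j\lambda_j\psi_j:|\lambda_j|\le128\cdot2^{-j}\}$. It
is convex and symmetric, and it contains $\Gcal$. The logarithm of its covering
number is $O(\log^2(1/\epsilon))$. Under $p_\bs$, for $h\in\Hcal$,
\[
\Tcal(h-h_0)=\ip{h-h_0}{a^*_\bs}\psi_1+\sum_{m\ge0}\ip{h-h_0}{a_{s_{m+1}}}\psi_{j(s_m)} .
\]
The first coefficient is at most $1/2$ in absolute value. By \eqref{eq:bilip}
and \eqref{eq:small}, the others are at most $10\tau_{s_m}\le4^{-j(s_m)}$.
Hence $\Tcal(h-h_0)\in\Gcal^+$.\hfill$\square$

\end{document}
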